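# Triply Stochastic Gradients at the Minimax Rate for $l_p$ Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Triply stochastic gradient descent (triply SGD) solves $l_p$ Multiple Kernel Learning (MKL) by sampling data points, kernels and random features. Li et al (2017) state an $O(1/t)$ bound on its squared error after $t$ samples. Their bound hides the number of kernels $m$ inside an assumption that cannot hold when $m\ge2$. In this paper, we remove that assumption and determine the optimal rate, which is $\min(m,t)^{1/p}/t$ relative to the squared scale of the solution. We attain it with a single-pass algorithm that has the sample and memory budgets of triply SGD, but draws features in runs of random length from the same kernel. We prove a lower bound that matches in $m$ and $t$, with no logarithmic gap, for every method that sees the data through sampled features. We also show that the sampling rule has to change: unless $p/(p-1)$ is an integer, drawing an independent uniform kernel for each feature requires $m^{1-o(1)}$ features for small constant error, whereas $O(m^{1/p})$ suffice.

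## 1 INTRODUCTION

Multiple Kernel Learning fits a predictor together with the weights of $m$ base kernels, commonly under an $l_p$ constraint on the weights (Kloft et al, 2011). On large datasets the kernel matrices are too expensive to form, so kernels are replaced by random features (Rahimi and Recht, 2007). This raises a basic question: how many features, counted over all kernels, does MKL need?

For one kernel, the doubly SGD method of Dai et al (2014) reaches squared error $O(1/t)$ with $t$ features. Li and Póczos (2016) and Lin and Rosasco (2017) refine the method and its analysis, still for one kernel. For many kernels, Orabona et al (2012) and Afkanpour et al (2013) give stochastic solvers that use exact kernel values. Online MKL methods with random features (Shen et al, 2019; Hong and Chae, 2020) draw features for every kernel and bound regret against the best single kernel.

The closest work is triply SGD (Li et al, 2017), which draws one kernel and one feature per iteration. Its main theorem bounds the pointwise squared distance to the $l_p$ MKL solution by $O(1/t)$. The theorem assumes a bound on ratios of norms which fails whenever there are two nonzero kernels (Section 2.3). To our knowledge, the correct rate for this problem has remained unknown.

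This paper makes three contributions:

1. We prove the rate $\min(m,t)^{1/p}/t$ without the ratio assumption (Theorem 5.1). It is $O(m^{1/p}/t)$, and it is also $O(t^{-(1-1/p)})$ however many kernels there are. The dependence on the smoothness $L$ of the loss improves from $L^2$ to $L^{3/2}$.
2. We prove that the rate is optimal in $m$ and $t$, even among methods that choose kernels adaptively (Theorem 6.1).
3. We prove that, for all $p$ outside $\{2,\frac32,\frac43,\dots\}$, no method with the sampling rule of triply SGD attains it (Theorem 6.2).

Section 2 reviews the setting. Sections 3 and 4 construct the algorithm, Section 5 analyzes it, and Section 6 gives the lower bounds. The appendix contains the remaining proofs.

## 2 PRELIMINARIES

### 2.1 MULTIPLE KERNEL LEARNING

Fix $p\in(1,\infty)$ and put
$$q=\frac{2p}{p+1},\qquad u=\frac p{p-1},\qquad v=u-1,\qquad \sigma=q-1=\frac1{2u-1}.$$
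The exponent conjugate to $q$ is $2u$. Let $k_1,\dots,k_m$ be kernels on $\mathcal X$ with separable reproducing kernel Hilbert spaces (RKHS) $\mathcal H_r$. For data $(x,y)\sim\mathbb P$, the problem studied by Li et al (2017) is
$$\min_{f_r\in\mathcal H_r}\ \mathbb E\,l\Big(\sum_r f_r(x),y\Big)+\frac\nu2\Big(\sum_r\|f_r\|_{\mathcal H_r}^q\Big)^{2/q}.\tag{1}$$
We write $F_*$ for the sum of the components of the minimizer.

### 2.2 RANDOM FEATURE APPROXIMATION

Each kernel is given by jointly measurable features:
$$k_r(x,x')=\mathbb E_{\omega\sim\mathbb P_r}[\phi_{r,\omega}(x)\phi_{r,\omega}(x')].$$
If $g=\sum_i c_ik_r(x_i,\cdot)$ and $G(\omega)=\sum_ic_i\phi_{r,\omega}(x_i)$, then
$$\mathbb E[G(\omega)^2]=\|g\|_{\mathcal H_r}^2,\qquad \mathbb E[G(\omega)\phi_{r,\omega}(x)]=g(x).\tag{2}$$

### 2.3 TRIPLY STOCHASTIC FUNCTIONAL GRADIENTS

Triply SGD draws a data point, a uniform kernel index and one feature in each iteration. Over $t$ iterations it stores $O(t)$ numbers and makes $O(t^2)$ feature evaluations. Its analysis requires (assumption A4 of Li et al) a constant $C_q$ such that
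$$\Big(\sum_{r'}\|f_{r'}\|_{\mathcal H_{r'}}^q\Big/\|f_r\|_{\mathcal H_r}^q\Big)^{(2-q)/q}\le C_q\quad\text{for all }(f_1,\dots,f_m).$$
Fixing $f_2\ne0$ and letting $f_1\to0$ shows that no such constant exists. The condition also fails along the iterates, since $f_r=0$ until kernel $r$ is first drawn.

## 3 KERNEL WEIGHTS FROM RANDOM FEATURES

Suppose that $|l'|\le M$, that $l'$ is $L$-Lipschitz, and that $\phi_{r,\omega}(x)^2\le\phi$. Define the scale and the condition number of (1) by
$$B=\frac{M\phi\, m^{1/u}}{\nu},\qquad \chi=1+\frac{L\phi\, m^{1/u}}{\nu}.$$
The factor $\phi m^{1/u}$ is the bound on a combined kernel whose weights have unit $l_p$ norm.

**Normalization.** Divide the features by $\sqrt\phi$, replace $f_r$ by $Bf_r/m$, and replace the loss by $l(Bz,y)/(MB)$. Write $\mathrm{av}_r=\frac1m\sum_r$. Using the RKHS norms of the rescaled kernels, set
$$[f]=\mathrm{av}_rf_r,\qquad \|f\|=(\mathrm{av}_r\|f_r\|^q)^{1/q},\qquad \|g\|_*=(\mathrm{av}_r\|g_r\|^{2u})^{1/(2u)}.$$
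These norms are dual under $\langle f,g\rangle=\mathrm{av}_r\langle f_r,g_r\rangle$. Since $2/q-2=-1/u$, objective (1) becomes $MB$ times
$$\mathbb E\,l([f](x),y)+\Omega(f),\qquad \Omega(f)=\tfrac12\|f\|^2.\tag{3}$$
Now $|\phi_{r,\omega}|\le1$, $|l'|\le1$, $l'$ is $(\chi-1)$-Lipschitz, and $|[f](x)|\le\|f\|$. Algorithms, lemmas and proofs use these units. Theorems use the original units, in which predictors are $B$ times larger.

**The gradient map.** For $1<q\le2$, half the squared $L_q$ norm is $(q-1)$-strongly convex (Ball et al, 1994). Hilbert spaces embed isometrically in $L_q$ through Gaussian variables, so $\Omega$ is $\sigma$-strongly convex. Consequently the gradient $T$ of $\frac12\|\cdot\|_*^2$ is $1/\sigma$-Lipschitz and inverts $\nabla\Omega$ (Zălinescu, 2002, Section 3.5). This is the map used by Orabona et al (2012). It satisfies $T(0)=0$, $\|T(g)\|=\|g\|_*$ and
$$T(g)_r=\beta_rg_r,\qquad \beta_r=(a_r/A)^v,\qquad a_r=\|g_r\|^2,\qquad A=(\mathrm{av}_ra_r^u)^{1/u}.\tag{4}$$
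The $\beta_r$ are the kernel weights, and $\mathrm{av}_r\beta_r^p=1$.

For a bounded function $\alpha(x,y)$, let $g[\alpha]=(\mathbb E[\alpha(x,y)k_r(x,\cdot)])_r$. For a convex loss, the unique minimizer of (3) satisfies
$$f_*=T(g[\alpha_*]),\qquad \alpha_*(x,y)=-l'(F_*(x),y),\qquad F_*=[f_*].\tag{5}$$
In particular $|F_*|\le\|f_*\|\le1$.

**Estimating the weights.** By (2), each feature provides a coin whose probability of heads is $a_r$. To evaluate (4) we need the real power $a_r^v$, although most kernels may receive few features or none. We construct an exactly unbiased estimate from two known ideas. The first is to assign heavy-tailed random budgets, as in precision sampling (Andoni et al, 2011). The second is inverse binomial sampling (Haldane, 1945; DeGroot, 1959), with truncation corrected by inverse probability weights (Horvitz and Thompson, 1952; Rhee and Glynn, 2015).

Fix an accuracy $\delta\in(0,1]$, and let $s=\lceil15u^2\rceil$ and $n_0=m^{-1/u}/\delta$. With independent $U_r$ uniform on $(0,1)$, give kernel $r$ the run length
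$$n_r=\lfloor s\xi_r\rfloor\,\mathbf 1\{\xi_r\ge1\},\qquad \xi_r=n_0U_r^{-1/u}.\tag{6}$$
For integers $\ell\ge s$ we have $\pi(\ell):=\Pr(n_r\ge\ell)=\min\{1,(sn_0/\ell)^u\}$. Moreover,
$$\mathbb E\sum_rn_r\le\frac s\delta\int_0^{\min(m,\delta^{-u})}z^{-1/u}dz=sp\,N(\delta),\qquad N(\delta):=\min\{m^{1/p}/\delta,\ \delta^{-u}\}.\tag{7}$$

Given a sequence of coins, let $S_i$ be the number of tosses, starting with toss $i$, needed to see $s$ heads. For a run of length $n$, define
$$Y=\frac1n\sum_{i=1}^n\frac{V(S_i)}{\pi(S_i)}\mathbf 1\{S_i\le n\},\qquad V(\ell)=\frac{\Gamma(s)\,\Gamma(\ell-v)}{\Gamma(s-v)\,\Gamma(\ell)},\tag{8}$$
with $Y=0$ if $n=0$. Computing $Y$ uses only the first $2n$ coins.

## 4 TRIPLY STOCHASTIC GRADIENTS WITH KERNEL RUNS

For $|\alpha|\le1$, Algorithm 1 approximates $[T(g[\alpha])]$ by a linear combination of new features.

**Algorithm 1** $F=\textbf{Stage}(\alpha,\delta)$

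1. Draw $n_1,\dots,n_m$ by (6), redrawing them all until $\sum_rn_r\le2spN(\delta)$.
2. For each $r$, draw $\omega_{r,1},\dots,\omega_{r,3n_r}\sim\mathbb P_r$.
3. Stream $b=\lceil u^3/\delta\rceil$ new data points. Let $G_{r,i}$ be the average of $\alpha(x,y)\phi_{r,\omega_{r,i}}(x)$ over them.
4. For $i\le2n_r$, toss a coin with probability $G_{r,i}^2$ of heads. Compute $Y_r$ by (8).
5. For $2n_r<i\le3n_r$, set $w_{r,i}=Y_rG_{r,i}/(mn_r)$. The sums below range over these pairs $(r,i)$.
6. Set $\hat D=\sum w_{r,i}G_{r,i}$, $\hat E=\sum|w_{r,i}|$ and $\hat c=\max\{\hat D^{1/(2u)},\hat E^{1/(2u-1)}\}$.
7. Return $F=\hat\Phi/\hat c^{\,2v}$, where $\hat\Phi=\sum w_{r,i}\phi_{r,\omega_{r,i}}$. If $\hat c=0$, return $0$.

Algorithm 2 uses these stages in the primal-dual form of Nesterov's method due to Lan and Zhou (2018). Its parameters are
$$\tau=\sqrt{\chi/\sigma},\qquad \theta=\frac\tau{1+\tau}\ge\frac12,\qquad \delta_j=\theta^{j/2},\qquad t_j=96\,pu^3N(\delta_j).$$

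**Algorithm 2** $\hat F_t=\textbf{Train}(t)$

1. Set $F_{-1}=F_0=Z_0=0$ and $\bar\alpha_0=0$. Let $K\ge0$ be maximal with $\sum_{j=1}^Kt_j\le t$.
2. For $j=1,\dots,K$, set
$$Z_j=\theta Z_{j-1}+(1-\theta)\big(F_{j-1}+\theta(F_{j-1}-F_{j-2})\big),$$
$$\bar\alpha_j(x,y)=\theta\bar\alpha_{j-1}(x,y)-(1-\theta)\,l'(Z_j(x),y),\qquad F_j=\textbf{Stage}(\bar\alpha_j,\delta_j).$$
3. Return $\hat F_t=BF_K$.

Stage $j$ draws at most $6spN(\delta_j)\le t_j$ features and $2u^3/\delta_j\le t_j$ data points. The algorithm therefore uses at most $t$ of each.

To evaluate $\bar\alpha_j$ at a new point, we compute $F_1(x),\dots,F_{j-1}(x)$ and run the two scalar recursions. Each point thus costs at most $t$ feature evaluations and is then discarded. Features are regenerated from seeds, as in Dai et al (2014), so the memory is $O(t)$. The budget $t$ only determines when to stop.

## 5 ANALYSIS

We use the first three assumptions of Li et al (2017), making convexity and integrability explicit.

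A1. The loss $l(\cdot,y)$ is convex, $l'(\cdot,y)$ is $L$-Lipschitz, and $\mathbb E|l(0,y)|<\infty$.

A2. $|l'(z,y)|\le M$ for all $z,y$.

A3. $\phi_{r,\omega}(x)^2\le\phi$ for all $r,\omega,x$.

Throughout, $C$ denotes an absolute constant that may change from line to line. Let
$$\varrho=\frac{\min(m,t)^{1/p}}t=\min\{m^{1/p}/t,\ t^{-1/u}\}.$$

**Theorem 5.1 (Convergence in Expectation)** *Under A1–A3, for all $m,t\ge1$ and $x\in\mathcal X$, Algorithm 2 satisfies*
$$\mathbb E\,|\hat F_t(x)-F_*(x)|^2\le C\,p\,u^{9/2}\,\chi^{3/2}B^2\;\frac{\min(m,t)^{1/p}}t.$$

**Remarks.** The bound holds however small or uneven the optimal kernel weights are. It remains informative for $t\ll m$, when most kernels are never sampled. Its constant grows as $L^{3/2}$, while the constant $Q_1^2$ of Li et al (2017) grows as $L^2$. Their experiments take $u=\log m$, for which $m^{1/u}=e$ and the factor $pu^{9/2}$ is polylogarithmic.

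*Proof:* Following Dai et al (2014), we pass through intermediate functions in the RKHS. Put $h_j=T(g[\bar\alpha_j])$ and $H_j=[h_j]$, and note that $|\bar\alpha_j|\le1$. Lemmas 5.2 and 5.3 below give, in normalized units,
$$\mathbb E|F_K(x)-F_*(x)|^2\le2\,\mathbb E|F_K(x)-H_K(x)|^2+2\,\mathbb E\|h_K-f_*\|^2\le Cu\chi\,\delta_K.$$
We have $N(\delta_{j-1})\le\sqrt\theta\,N(\delta_j)$ and $1-\sqrt\theta\ge1/(2+2\tau)$. By maximality of $K$,
$$t<\sum_{j=1}^{K+1}t_j\le\Theta\,N(\delta_{K+1}),\qquad \Theta=192\,pu^3(1+\tau).$$
Hence $\delta_{K+1}\le\min\{\Theta m^{1/p}/t,(\Theta/t)^{1/u}\}\le\Theta\varrho$. The theorem follows from $\delta_K\le\sqrt2\,\delta_{K+1}$ and $1+\tau\le2\sqrt{2u\chi}$. □

**Lemma 5.2** *Let $|\alpha|\le1$, $\delta\in(0,1]$ and $F=\mathbf{Stage}(\alpha,\delta)$. For every $x$,*
$$\mathbb E\,\big|F(x)-[T(g[\alpha])](x)\big|^2\le C\delta.$$

**Lemma 5.3** *For every $K\ge0$, $\ \mathbb E\|h_K-f_*\|^2\le Cu\chi\,\delta_K$.*

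The binary experiments of Li et al (2017) use the hinge loss, which their theorem excludes. Standard smoothing extends our guarantee to it, at a slower rate.

**Corollary 5.4** *Let the loss be convex and $M$-Lipschitz with $\mathbb E|l(0,y)|<\infty$, and assume A3. Run on a suitable Moreau envelope of the loss, Algorithm 2 satisfies $\mathbb E|\hat F_t(x)-F_*(x)|^2\le Cpu^{9/2}B^2\varrho^{2/5}$.*

*Proof:* In normalized units, let $l_\lambda(z,y)=\min_w\{l(w,y)+\frac\lambda2(z-w)^2\}$. This loss is convex and 1-Lipschitz, has a $\lambda$-Lipschitz derivative, and satisfies $0\le l-l_\lambda\le1/(2\lambda)$. The smoothed minimizer is therefore $1/(2\lambda)$-optimal for (3). By strong convexity, its squared distance to $f_*$ is at most $1/(\sigma\lambda)$. Apply Theorem 5.1 with $\chi=1+\lambda$ and $\lambda=\varrho^{-2/5}\ge1$. □

## 6 LOWER BOUNDS

A *feature-access method with budget $t$* knows the loss, the kernels and their feature distributions. It chooses kernel indices $r_1,\dots,r_t$, possibly adaptively, and receives a fresh $\omega_i\sim\mathbb P_{r_i}$ after each choice. It may draw any number of data points, of which it sees the labels and the values $\phi_{r_i,\omega_i}(x)$. Its output $\hat F$ may be any function. Doubly SGD, triply SGD and Algorithm 2 are all of this type.

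Fix $\nu,\phi>0$, a loss satisfying A1–A2, and a label $y_0$ with $\mu=|l'(0,y_0)|/M>0$. For example, the logistic loss has $\mu=1/2$.

**Theorem 6.1 (Optimality)** *For all $m,t\ge2$, there are kernels satisfying A3 and a point $\star$ such that every feature-access method with budget $t$ has, for some data distribution,*
$$\mathbb E\,|\hat F(\star)-F_*(\star)|^2\ge\frac{\mu^2B^2}{C\,(pu\chi)^2}\cdot\frac{\min(m,t)^{1/p}}t.$$

**Theorem 6.2 (Independent Kernel Sampling)** *Suppose that $u$ is not an integer, and let $J\ge1$ be an integer. There is $c_{p,J}>0$ with the following property. For all $m,t\ge2$, there are kernels satisfying A3 and a point $\star$ such that every feature-access method that draws its $t$ kernel indices independently and uniformly has, for some data distribution,*
$$\mathbb E\,|\hat F(\star)-F_*(\star)|^2\ge c_{p,J}\,\frac{\mu^2B^2}{\chi^2}\min\Big\{1,\frac{m^{1-1/J}}t\Big\}.$$

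**Remarks.** For fixed $p$, $\chi$ and $\mu$, Theorems 5.1 and 6.1 show that the minimax error is $\Theta(B^2\min(m,t)^{1/p}/t)$ for all $m,t\ge2$. Keeping $B$ and $\chi$ fixed as $m$ grows means scaling $\nu$ with the bound $\phi m^{1/u}$ on the combined kernel.

Theorem 6.2 covers every $p>2$. It applies to triply SGD with one feature per iteration, whatever step sizes or weight updates are used. For $p=3$ and $t\ge m$, such methods have worst-case error at least $m^{1-o(1)}/t$, while Algorithm 2 achieves $O(m^{1/3}/t)$.

## 7 CONCLUSION

We have shown that $l_p$ MKL can be solved from $t$ data points and $t$ random features at the rate $\min(m,t)^{1/p}/t$, with no assumption on the kernel weights. This rate is optimal for feature-access methods, and in general it cannot be reached by sampling kernels independently and uniformly. Our upper and lower bounds differ by polynomial factors in $p$, $u$ and $\chi$. We do not claim that these factors, or the exponent in Corollary 5.4, are optimal. We have not evaluated the algorithm experimentally.

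## APPENDIX A: PROOF OF LEMMA 5.2

We first analyze a single run.

**Lemma A.1** *Let $n$ be drawn by (6). Let the coins be i.i.d., independent of $n$, with probability $a\in(0,1]$ of heads. Put $\eta=1/(n_0a)$. Then*
$$\mathbb EY=a^v,\qquad \mathrm{Var}\,Y\le Ca^{2v}(\eta+\eta^u),\qquad \mathbb E[Y^2/n;\ n>0]\le Ca^{2v+1}(\eta+\eta^u).$$

*Proof:* Extend the coin sequence indefinitely. Write $S=S_1$, $V_i=V(S_i)$ and $V=V_1$.

*Moments.* For $z>-s$, the binomial series gives
$$\mathbb E\frac{\Gamma(S+z)}{\Gamma(S)}=\frac{a^s}{\Gamma(s)}\sum_{i\ge0}\frac{\Gamma(s+z+i)}{i!}(1-a)^i=\frac{\Gamma(s+z)}{\Gamma(s)}\,a^{-z}.\tag{9}$$
Taking $z=-v$ gives $\mathbb EV=a^v$. Since $\Pr(n\ge S\mid S)=\pi(S)$, also $\mathbb EY=a^v$.

The digamma function satisfies $\log y-1/y\le(\log\Gamma)'(y)\le\log y$. Integrating, for $\ell\ge s$ and $|z|\le3u\le\ell/2$,
$$\Big|\log\frac{\Gamma(\ell+z)}{\Gamma(\ell)\,\ell^z}\Big|\le\frac{z^2+2|z|}{\ell}\le1.$$
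Hence $V\le e^2(S/s)^{-v}$, and (9) gives $\mathbb E(S/s)^z\le e^2a^{-z}$ for $|z|\le 3u$. Together these yield
$$\mathbb E[V^2(S/s)^z]\le e^6a^{2v-z}\qquad(0\le z\le3u).\tag{10}$$

*The third claim.* For $n>0$, Jensen's inequality gives
$$\mathbb E[Y^2\mid n]\le\mathbb E\big[V^2\mathbf 1\{S\le n\}/\pi(S)^2\mid n\big].\tag{11}$$
Whenever $n>0$ we have $n\ge sn_0/2\ge n_0$. So $1/n\le\min(1/n_0,s/S)$ on $\{S\le n\}$. Also $1/\pi(S)\le1+n_0^{-u}(S/s)^u$. Therefore
$$\mathbb E[Y^2/n;\ n>0]\le n_0^{-1}\mathbb EV^2+n_0^{-u}\,\mathbb E[V^2(S/s)^{u-1}]\le e^6a^{2v+1}(\eta+\eta^u).$$

*The variance.* If $n_0<1$, then $\eta>1$, and (10) and (11) give $\mathbb EY^2\le e^6a^{2v}(1+\eta^u)$, which suffices.

If $n_0\ge1$, then $n>0$ always. Let $\bar V=\frac1n\sum_{i\le n}V_i$. By Jensen's inequality,
$$\mathbb E(Y-\bar V)^2\le\mathbb E\Big[V^2\Big(\frac{\mathbf 1\{S\le n\}}{\pi(S)}-1\Big)^2\Big]=\mathbb E\Big[V^2\Big(\frac1{\pi(S)}-1\Big)\Big]\le e^6a^{2v}\eta^u.$$
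The variable $V_1\mathbf 1\{S_1\le i\}$ depends only on the first $i$ coins, so it is independent of $V_{1+i}$. By Cauchy–Schwarz and (10) with $z=0$ and $z=3$,
$$|\mathrm{Cov}(V_1,V_{1+i})|\le\big(\mathbb E[V^2;S>i]\ \mathbb EV^2\big)^{1/2}\le e^6a^{2v}\min\{1,(s/(ai))^{3/2}\}.$$
The sum over $i\ge0$ is at most $4e^6a^{2v}s/a$. By stationarity,
$$\mathbb E[(\bar V-a^v)^2\mid n]\le Ca^{2v}s/(an)\le Ca^{2v}\eta.$$
Combining this with the bound on $Y-\bar V$ proves the claim. □

We now prove Lemma 5.2 in three steps.

**Step 1: the data.** Let $g=g[\alpha]$, and let $\hat g$ be its empirical version on the $b$ new points. Then $b(\hat g-g)$ is a sum of $b$ independent centered terms, each of dual norm at most 2. Applying the $1/\sigma$-smoothness of $\frac12\|\cdot\|_*^2$ one term at a time gives $\mathbb E\|\hat g-g\|_*^2\le4/(\sigma b)$. Hence
$$\mathbb E\|T(\hat g)-T(g)\|^2\le4/(\sigma^3b)\le32\delta.$$

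From now on, condition on the data, which are independent of the runs and features. Define $a_r\le1$ and $A$ from $\hat g$ as in (4), and let $H=[T(\hat g)](x)$. It remains to show that $\mathbb E|F(x)-H|^2\le C\delta$.

By (7) and Markov's inequality, line 1 accepts a draw with probability at least $1/2$. Conditioning on acceptance at most doubles a mean squared error. We may therefore analyze independent run lengths with no rejection.

**Step 2: the three sums.** Fix $r$, and let $G$ be the function associated with $\hat g_r$ in (2). Then $|G|\le1$, and the coins of kernel $r$ are i.i.d. with mean $a_r$. Kernels with $a_r=0$ contribute zero almost surely.

Kernel $r$ contributes $Y_r\bar W/m$ to each of $\hat D$, $\hat E$ and $\hat\Phi(x)$. Here $\bar W$ is the average of $n_r$ copies of $W=G^2$, $|G|$ or $G\phi_{r,\omega}(x)$, respectively. In each case $\mathbb EW^2\le a_r$. Given $n_r$, the average $\bar W$ is independent of $Y_r$, because they use different features. Lemma A.1 gives $\mathbb E[Y_r\bar W]=a_r^v\,\mathbb EW$ and
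$$\mathrm{Var}(Y_r\bar W)=(\mathbb EW)^2\,\mathrm{Var}\,Y_r+\mathrm{Var}(W)\,\mathbb E[Y_r^2/n_r;n_r>0]\le C\big((\mathbb EW)^2+a_r^2\big)\,a_r^{2v}\Big(\frac1{n_0a_r}+\frac1{(n_0a_r)^u}\Big).$$
With $c=\sqrt A$, the means satisfy
$$\mathbb E\hat D=c^{2u},\qquad \mathbb E\hat\Phi(x)=c^{2v}H,\qquad \mathbb E\hat E\le\mathrm{av}_ra_r^{u-1/2}\le c^{2u-1}.$$

For the variances, $(\mathbb EW)^2=a_r^2$ in the case of $\hat D$, and $(\mathbb EW)^2\le a_r$ in the other two cases. We sum over the independent kernels, using
$$\frac1{mn_0}=\delta m^{-1/p},\qquad \frac1{mn_0^u}=\delta^u,\qquad \max_ra_r^v\le m^{1/p}A^v,\qquad \mathrm{av}_ra_r^v\le A^v.$$
The third relation follows from $a_r^u\le mA^u$. We obtain
$$\mathrm{Var}\,\hat D\le C\big(\delta A^{2u-1}+\delta^uA^u\big),\qquad \mathrm{Var}\,\hat E,\ \mathrm{Var}\,\hat\Phi(x)\le C\big(\delta A^{2u-2}+\delta^uA^{u-1}\big).\tag{12}$$

**Step 3: the ratio.** We always have $|H|\le c$ and $|F(x)|\le\hat c$, the latter because $|\hat\Phi(x)|\le\hat E\le\hat c^{\,2u-1}$.

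If $A\le\delta$, then (12) gives $\mathbb E\hat E^2\le C\delta^{2u-1}$. By Jensen's inequality,
$$\mathbb E\hat c^2\le(\mathbb E\hat D)^{1/u}+(\mathbb E\hat E^2)^{1/(2u-1)}\le C\delta,$$
and the claim follows.

If $A>\delta$, let
$$X=\max\Big\{\frac{|\hat D-\mathbb E\hat D|}{c^{2u}},\ \frac{|\hat E-\mathbb E\hat E|}{c^{2u-1}},\ \frac{|\hat\Phi(x)-\mathbb E\hat\Phi(x)|}{c^{2u-1}}\Big\}.$$
By (12), $\mathbb EX^2\le C\delta/A$. We consider two cases.

- If $X\ge1/2$, then $\hat c\le c(1+X)$ gives $|F(x)-H|\le c(2+X)\le5cX$.
- If $X<1/2$, then $(\hat c/c)^{2v}\in[1-X,1+X]$, since the exponents $2v/(2u)$ and $2v/(2u-1)$ lie in $(0,1)$. Also $|\hat\Phi(x)/c^{2v}-H|\le cX$. Hence $|F(x)-H|\le2cX/(1-X)\le4cX$.

Thus $\mathbb E|F(x)-H|^2\le25A\,\mathbb EX^2\le C\delta$. □

## APPENDIX B: PROOF OF LEMMA 5.3

We adapt the potential argument of Lan and Zhou (2018). The feature errors may lie outside the RKHS, so we measure them in $L^2(\mathbb P)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$.

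Let $D_\Omega(f,h)=\Omega(f)-\Omega(h)-\langle f-h,\nabla\Omega(h)\rangle$. For functions $Z,Z'$, let $D_l(Z,Z')$ be the $\mathbb P$-average of $l(Z)-l(Z')-l'(Z')(Z-Z')$. Strong convexity and smoothness give
$$D_\Omega(f,h)\ge\frac\sigma2\|f-h\|^2,\qquad D_l(Z,Z')\ge\frac1{2\chi}\|l'(Z)-l'(Z')\|_2^2.$$
With $H_{-1}=0$, define
$$P_j=D_\Omega(f_*,h_j),\quad Q_j=D_l(Z_j,F_*),\quad d_j=l'(F_*)-l'(Z_j),\quad \Delta_j=H_j-H_{j-1},$$
$$e_j=(1+\theta)(F_{j-1}-H_{j-1})-\theta(F_{j-2}-H_{j-2}).$$

Since $\nabla\Omega(h_j)=g[\bar\alpha_j]$, the update of $\bar\alpha_j$ and (5) imply
$$\tau\big(\nabla\Omega(h_j)-\nabla\Omega(h_{j-1})\big)+\nabla\Omega(h_j)-\nabla\Omega(f_*)=g[d_j].$$
Pair this with $h_j-f_*$. The first difference contributes $\tau(P_j-P_{j-1}+D_\Omega(h_j,h_{j-1}))$, and the second contributes at least $P_j$. As $\|\Delta_j\|_2\le\|h_j-h_{j-1}\|$,
$$(1+\tau)P_j-\tau P_{j-1}+\frac{\tau\sigma}2\|\Delta_j\|_2^2\le(d_j,H_j-F_*).\tag{13}$$

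The update of $Z_j$ reads
$$\tau(Z_j-Z_{j-1})+Z_j-F_*=H_{j-1}+\theta\Delta_{j-1}+e_j-F_*.$$
Pair this with $-d_j$. The left side becomes $\tau(Q_j-Q_{j-1}+D_l(Z_{j-1},Z_j))+Q_j+D_l(F_*,Z_j)$. Hence
$$(1+\tau)Q_j-\tau Q_{j-1}+\frac\tau{2\chi}\|d_j-d_{j-1}\|_2^2+\frac1{2\chi}\|d_j\|_2^2\le-(d_j,H_{j-1}+\theta\Delta_{j-1}+e_j-F_*).\tag{14}$$

Define the potential
$$\Lambda_j=(1+\tau)(P_j+Q_j)-(d_j,\Delta_j)+\frac{\tau\sigma}2\|\Delta_j\|_2^2.$$
Since $\chi=\tau^2\sigma$, Young's inequality gives
$$-\theta(d_j-d_{j-1},\Delta_{j-1})\le\frac\tau{2\chi}\|d_j-d_{j-1}\|_2^2+\theta\,\frac{\tau\sigma}2\|\Delta_{j-1}\|_2^2,\qquad -(d_j,e_j)\le\frac{\|d_j\|_2^2}{2\chi}+\frac\chi2\|e_j\|_2^2.$$
Adding (13) and (14), and using $\tau=\theta(1+\tau)$, we obtain
$$\Lambda_j\le\theta\Lambda_{j-1}+\frac\chi2\|e_j\|_2^2.$$

We also have $(d_j,\Delta_j)\le\tau Q_j+\frac{\tau\sigma}2\|\Delta_j\|_2^2$, so $\Lambda_j\ge(1+\tau)P_j$. Initially $\Delta_0=0$, $P_0\le1/2$ and $Q_0\le2$. Therefore
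$$P_K\le\frac52\theta^K+\frac\chi2(1-\theta)\sum_{j=1}^K\theta^{K-j}\|e_j\|_2^2.$$
Apply Lemma 5.2 conditionally on the earlier stages and integrate over $x$. Since $\theta\ge1/2$, this gives $\mathbb E\|e_j\|_2^2\le C\theta^{j/2}$. Finally, $(1-\theta)\sum_{j\le K}\theta^{K-j/2}\le2\theta^{K/2}$, so $\mathbb EP_K\le C\chi\delta_K$. The lemma follows from $\|h_K-f_*\|^2\le4uP_K$. □

## APPENDIX C: PROOFS OF THE LOWER BOUNDS

Both proofs hide a norm estimation problem in the kernel weights. The exponent $1/p=1-1/u$ is familiar from frequency moments (Alon et al, 1999). The moment matching behind Theorem 6.2 follows the approach of Acharya et al (2017) to Rényi entropy of non-integer order.

**The instances.** Fix $\epsilon\in(0,1/16]$ and an integer $n$. Let $\mathcal X=\{0,1\}^{m\times n}\cup\{\star\}$, and let each $\mathbb P_r$ be uniform on $\{1,\dots,2n\}$. For a matrix $x$, put
$$\phi_{r,\omega}(x)=\begin{cases}x_{r\omega}&\omega\le n\\ \sqrt{2\epsilon}&\omega>n,\end{cases}\qquad\qquad \phi_{r,\omega}(\star)=\mathbf 1\{\omega>n\}.$$
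The data distribution is a point mass at $(x,y_0)$ for an unknown matrix $x$. Each sampled feature reveals at most one entry of $x$.

By reflection we may assume $l'(0,y_0)=-\mu$. Let
$$a_r=k_r(x,x)=\epsilon+\frac1{2n}\sum_{\omega\le n} x_{r\omega}\le1,$$
and define $A$ and $\beta_r$ by (4). Since $k_r(x,\star)=\sqrt{\epsilon/2}$, condition (5) gives
$$F_*(\star)=\alpha(A)\sqrt{\epsilon/2}\ \mathrm{av}_r\beta_r,\tag{15}$$
where $\alpha(A)$ is the unique root of $\alpha+l'(\alpha A,y_0)=0$. By convexity, $\alpha(A)$ is positive and nonincreasing in $A$. By smoothness, $\alpha(A)\ge\mu/\chi$ for $A\le1$.

**Proof of Theorem 6.1.** Take $n=t$, $\epsilon=\varrho/16$ and $\bar m=\min(m,t)\ge2$. The null instance is $x=0$, for which $A=\epsilon$ and every $\beta_r=1$.

For the alternative, choose a uniformly random set $I$ of $\lfloor m/\bar m\rfloor$ rows. Put ones in the first $\bar m$ entries of these rows and zeros elsewhere. Then $1/(2\bar m)\le|I|/m\le1/\bar m$, so
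$$A\ge\frac{\bar m}{2t}(2\bar m)^{-1/u}\ge\frac\varrho4=4\epsilon.$$
At least half of the rows lie outside $I$, and for them $\beta_r^{p/2}=(\epsilon/A)^{u/2}\le1/2$.

We use the refined Young inequality (cf. Kittaneh and Manasrah, 2010)
$$\beta\le\frac{\beta^p}p+\frac1u-\frac{(\beta^{p/2}-1)^2}{pu}.$$
It is the AM–GM inequality for $\beta^p,1,\beta^{p/2}$ with weights $\frac1p-\frac1{pu}$, $\frac1u-\frac1{pu}$, $\frac2{pu}$. Averaging over $r$ gives $\mathrm{av}_r\beta_r\le1-1/(8pu)$. By (15) and the monotonicity of $\alpha$, the values of $F_*(\star)$ under the null and the alternative differ by at least
$$\gamma=\frac{\mu\sqrt{\epsilon/2}}{8pu\chi}.$$

Run the method on both instances with the same randomness. The null run is independent of $I$. Each of its draws has $r_i\in I$ and $\omega_i\le\bar m$ with probability $\frac{|I|}m\cdot\frac{\bar m}{2t}\le\frac1{2t}$. With probability at least $1/2$ no draw does, and then the two outputs coincide. The two mean squared errors therefore sum to at least $\gamma^2/4$. So either the null instance or some fixed $I$ gives error at least $\gamma^2/8$. □

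**Proof of Theorem 6.2.** *Two priors.* Since $u$ is not an integer, the functions
$$1,\ \zeta,\ \dots,\ \zeta^{J-1},\ (1+\zeta)^v,\ (1+\zeta)^u$$
are linearly independent on $[0,1]$. Hence some finitely supported signed measure integrates all but the last to zero, and the last to a positive number. Normalize its negative and positive parts to probability laws $\lambda_0$ and $\lambda_1$. These laws agree on all moments of order below $J$ and on the mean of $(1+\zeta)^v$. Define
$$A_i=\big(\mathbb E_{\lambda_i}(1+\zeta)^u\big)^{1/u},\qquad b_i=\mathbb E_{\lambda_i}(1+\zeta)^v/A_i^v.$$
Then $A_0<A_1\le2$ and $b_0>b_1$. These numbers depend only on $p$ and $J$.

Take $\epsilon=\frac1{16}\min\{1,m^{1-1/J}/t\}$. Under prior $i$, draw $\zeta_1,\dots,\zeta_m$ independently from $\lambda_i$, and fill row $r$ with independent Bernoulli$(2\epsilon\zeta_r)$ entries.

*The targets are separated.* As $n\to\infty$, $a_r/\epsilon\to1+\zeta_r$. Let $A'=(A_0+A_1)/2$. By the law of large numbers, there is $m_0=m_0(p,J)$ such that, for $m\ge m_0$ and $n$ large enough, each of the following holds with probability at least $0.9$:

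- under prior 0, $A\le\epsilon A'$ and $\mathrm{av}_r\beta_r\ge b_0-(b_0-b_1)/4$;
- under prior 1, $A\ge\epsilon A'$ and $\mathrm{av}_r\beta_r\le b_1+(b_0-b_1)/4$.

Put $w=\alpha(\epsilon A')\sqrt{\epsilon/2}$, $z_0=w(b_0+b_1)/2$ and $\gamma=w(b_0-b_1)/4$. By (15), the first event implies $F_*(\star)\ge z_0+\gamma$, and the second implies $F_*(\star)\le z_0-\gamma$.

*The observations are close.* Condition on the sampled pairs $(r_i,\omega_i)$, which are independent of $x$. Suppose that row $r$ is drawn $t_r$ times, so that its set $O$ of revealed entries has size at most $t_r$. By inclusion–exclusion, the probability that the ones in $O$ form a given set $I$ is
$$\sum_{I\subseteq I'\subseteq O}(-1)^{|I'\setminus I|}\,\mathbb E(2\epsilon\zeta)^{|I'|}.$$
Terms with $|I'|<J$ agree under the two priors, and each $I'$ has $2^{|I'|}$ subsets. So the $l_1$ distance between the two laws of the revealed entries of this row is at most $\sum_{j\ge J}\binom{t_r}j(4\epsilon)^j$.

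The rows are independent, and uniform sampling gives $\mathbb E\binom{t_r}j\le(t/m)^j/j!$. Since $4\epsilon t/m\le m^{-1/J}/4$, the total variation distance between the two laws of all observations is at most
$$\frac m2\sum_{j\ge J}\frac{(4\epsilon t/m)^j}{j!}\le\frac{e^{1/4}-1}2<0.15.$$

*Conclusion.* It follows that $\Pr_0(\hat F(\star)\le z_0)+\Pr_1(\hat F(\star)>z_0)\ge0.85$. Under one of the priors, the error is therefore at least $\gamma$ with probability at least $(0.85-0.2)/2>0.3$. Hence some fixed matrix gives mean squared error at least
$$0.3\gamma^2\ge0.3\,(b_0-b_1)^2\,\frac{\mu^2\epsilon}{32\chi^2}.$$
This proves the theorem for $m\ge m_0$. For $m<m_0$ it follows from Theorem 6.1, because $\varrho\ge1/t\ge m^{1-1/J}/(m_0t)$. □
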